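# Tracy–Widom Limits for Random Graphs with Prescribed Degrees up to a Small Multiple of the Square Root of Their Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blitzstein and Diaconis asked for a stochastic interpretation, and a use, of the Schur function expansion of the generating function for graphs by degrees. Burge's correspondence reads the expansion as the law of a random Young diagram. We determine the fluctuations of this diagram when every degree of the graph is prescribed. If the degrees have sum $m\to\infty$ and maximum at most $\delta_0\sqrt m$, where $\delta_0$ is a small absolute constant, the longest rows converge to the Airy point process, with explicit centering and scaling. In the same range, the longest monotone chain of edges between two disjoint vertex sets, each carrying at least a quarter of the total degree, has Tracy–Widom fluctuations. If the maximum degree is $o(\sqrt m)$, the bulk of Burge's diagram converges to the discrete sine process. The main tool is a nonasymptotic theorem that conditions on all the degrees at once, with bounded error for multiplicative observables. The results give asymptotically exact conditional tests that require no simulation.

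## 1. Introduction

An observed network is often judged against a uniformly random simple graph with the same degrees. [Blitzstein and Diaconis 11] gives a sequential algorithm for making such comparisons by simulation, and applies it to test the exponential family in which the degrees are sufficient. In that family, now called the $\beta$-model, vertex $i$ has a weight $x_i>0$, and edges appear independently with probabilities $x_ix_j/(1+x_ix_j)$. The normalizing constant has the expansion

$$\Phi(x):=\prod_{i<j}(1+x_ix_j)=\sum_{\lambda}s_\lambda(x),\tag{1.1}$$

where $s_\lambda$ is a Schur function and $\lambda$ runs over the threshold partitions defined in Section 2. Remark 10.2 of that paper asks what (1.1) means probabilistically and how it can be used.

A bijection from [Burge 74] attaches a threshold partition $\lambda$ to every labeled graph, and the terms of (1.1) give its law under the $\beta$-model. To use $\lambda$ in a conditional test, one needs its law *given the degrees*. The main result of this paper finds the limit of that law. Write $m$ for the sum of the degrees and $\Delta$ for their maximum. There is an absolute constant $\delta_0>0$ such that, if $\Delta\le\delta_0\sqrt m$ and $m\to\infty$, the longest rows of $\lambda$ fluctuate like the largest eigenvalues of a Gaussian Hermitian matrix. No other assumption is made on the degrees.

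For example, take a uniformly random $r$-regular graph on $n$ vertices, with $1\le r\le\delta_0^2n$, and put $p=r/(n-1)$. Then

$$\frac{\lambda_1-2n\sqrt{p(1-p)}}{n^{1/3}\,(p(1-p))^{1/6}\,(1-2p)^{2/3}}$$

converges to the Tracy–Widom distribution $F_2$. One formula thus covers perfect matchings, cubic graphs, and graphs of small positive density.

The same proof solves a version of Ulam's longest increasing subsequence problem. Take two disjoint sets of vertices, each with degree sum at least $m/4$, and arrange them in two rows. Under the same bound on $\Delta$, the longest monotone chain of edges between the rows also has $F_2$ fluctuations.

The difficulty lies in the conditioning. Already for cubic graphs, the $\beta$-model has exactly the prescribed degrees with probability exponentially small in $n$. The usual monotone comparison with independent edges is also too coarse. A degree $d_i$ fluctuates by a relative amount of order $d_i^{-1/2}\ge m^{-1/4}$, while we need relative precision $m^{-1/3}$. Our substitute is Theorem 6.1. Roughly, it says that for a product $\prod_i\psi_i(x_i)$, extracting the coefficient of $x^d$ against $\Phi$ has the same effect as evaluating at the maximum likelihood weights. The relative error is bounded even when the product has size $e^{\sqrt m}$.

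The constant $\delta_0$ is small and we have not computed it. The paper also leaves open the other question of Blitzstein and Diaconis, on the variance of their sampler for general degrees.

Section 2 describes the two diagrams, and Section 3 reviews earlier work. Section 4 states the limit theorems. Section 5 expresses (1.1) as a determinantal point process. Section 6 proves the conditioning theorem, and Section 7 deduces the limit theorems. Section 8 returns to testing.

## 2. Graphs and Diagrams

All graphs are simple, with vertex set $[n]=\{1,\dots,n\}$. We write $d(G)$ for the degree sequence of $G$. The number of graphs with degree sequence $d$ is $N(d)=[x^d]\Phi$. For a partition $\lambda$, let $\lambda'$ be its conjugate, and put

$$X(\lambda)=\{\lambda_j-j+1:j\ge1\}\cap\{1,2,\dots\}.$$

**Definition 2.1.** A partition $\lambda$ is *threshold* if $\lambda'_j=\lambda_j+1$ whenever $\lambda_j\ge j$.

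In Frobenius notation these are the partitions $(\alpha_1-1,\dots,\alpha_r-1\mid\alpha_1,\dots,\alpha_r)$, and then $X(\lambda)=\{\alpha_1,\dots,\alpha_r\}$. So threshold partitions with at most $n$ rows correspond to subsets of $[n-1]$.

Given a graph, list its edges as pairs $(a,b)$ with $a>b$, by increasing $a$ and, for equal $a$, by decreasing $b$. Start with the empty tableau. For each pair, insert $b$ by Schensted row insertion. If this creates a box in row $s$ and column $t$, put $a$ in box $(t+1,s)$ when $s\le t$, and in box $(t,s-1)$ otherwise.

**Theorem 2.2. ([Burge 74].)** *This procedure is a bijection from graphs on $[n]$ to semistandard tableaux of threshold shape with entries in $[n]$. The number of entries equal to $i$ is the degree of $i$.*

We call the shape of the tableau the *Burge shape* of the graph. For a uniform graph with degrees $d$, it equals the threshold partition $\lambda$ with probability $K_{\lambda d}/N(d)$, where $K_{\lambda d}$ is a Kostka number. For example, $(3,2,2,2,1)$ has six realizations. Three have shape $(4,2,2,1,1)$ and three have shape $(3,3,2,2)$.

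Our second diagram depends on two disjoint sets $A,B\subset[n]$.

**Definition 2.3.** A *chain* from $A$ to $B$ of length $k$ is a sequence of edges $u_1v_1,\dots,u_kv_k$ with $u_1<\dots<u_k$ in $A$ and $v_1\le\dots\le v_k$ in $B$.

**Theorem 2.4. (Dual RSK; [Knuth 70].)** *There is a bijection from sets of edges between $A$ and $B$ to pairs of semistandard tableaux of conjugate shapes $\lambda',\lambda$, with entries in $A,B$ respectively. Each vertex occurs as often as its degree in the edge set, and $\lambda_1$ is the length of the longest chain.*

Applying this to the edges of $G$ between $A$ and $B$ defines the *chain shape* $\lambda$ of $(G,A,B)$.

## 3. Previous Work

### 3.1. Random Diagrams

The distribution $F_2$ of [Tracy and Widom 94] entered combinatorics with the solution of Ulam's problem in [Baik et al. 99]. The Airy and sine limits for Plancherel measure are in [Borodin et al. 00, Johansson 01]. These arguments remove one constraint, the size of the diagram, by de-Poissonization.

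For independent edges the algebraic structure is known. The chain shape follows a Schur measure [Okounkov 01], whose edge is studied in [Gravner et al. 02, Betea et al. 24]. Correlation formulas associated with sums over threshold shapes appear in [Rains 00] and, as specializations of symplectic and orthogonal Schur measures, in [Betea 18]. We claim no novelty for Section 5, although we include a direct derivation of the Burge kernel.

When every degree is $1$, the hook formula identifies the law of the Burge shape with shifted Plancherel measure. Our edge theorem for that shape then reduces to results of [Tracy and Widom 04, Matsumoto 05]. We know of no earlier fluctuation theorem for the Burge shape of a random $r$-regular graph with $r\ge2$. For the related model of multiset permutations, first-order asymptotics are given in [Gerin 23].

### 3.2. Conditioning on Degrees

Asymptotic formulas for $N(d)$ are available for sparse sequences [McKay and Wormald 91], dense tame sequences [Barvinok and Hartigan 13], and nearly regular sequences of intermediate density [Liebenau and Wormald 24]. Comparisons with the $\beta$-model hold much more widely [Mehrdad 26], but they lose factors at least exponential in $n$. The switch chain has recently been shown to mix in polynomial time for every graphical sequence [OpenAI 26]. This permits simulation but does not identify limit laws.

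We need bounded error for complex-valued observables, uniformly over irregular degrees. Three familiar devices go into the proof. The first is a Gaussian integral for the pairing model; a closely related Gamma integral is used for hafnians in [Yi 26]. The second is the repeated application of first-order differential operators while a logarithmic derivative is kept under control, as in the barrier method of [Marcus et al. 15]. The third is the method of loop equations from random matrix theory [Johansson 98]. The contour deformations in Section 7 follow the approach described in [Okounkov 03].

## 4. The Limit Theorems

Call $d=(d_1,\dots,d_n)$ *admissible* if its entries are positive integers, $m=\sum d_i$ is even, and

$$\delta:=\Delta/\sqrt m\le\delta_0 .$$

Unless stated otherwise, $C$, $c$ and implied constants are positive, absolute, and independent of $\delta_0$. We take $\delta_0$ small enough for finitely many inequalities below to hold. Since $\delta\sqrt m\ge1$, this also makes $m$ and $n$ large. Admissible sequences are graphical, as the proof of Theorem 6.1 will show.

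The centering and scaling are expressed through the maximum likelihood weights of the $\beta$-model (see [Chatterjee et al. 11]).

**Lemma 4.1.** *For admissible $d$, the equations*

$$\sum_{j\ne i}\frac{\hat x_i\hat x_j}{1+\hat x_i\hat x_j}=d_i\qquad(i\in[n])\tag{4.1}$$

*have a unique positive solution. It satisfies $\hat x_i=(1+O(\delta^2))\,d_i/\sqrt m$ and $\sqrt m\le\sum_i\hat x_i\le1.1\sqrt m$.*

*Proof.* For $u\in[1,1.2]^n$, put $S=(\sum_jd_ju_j)^{1/2}$ and $x_i=d_iu_i/S$. Then $\sum x_i=S\in[\sqrt m,1.1\sqrt m]$, $x_i\le1.2\delta$, and $x_i/S\le1.2\delta^2$. Hence

$$u_i':=S\Big/\sum_{j\ne i}\frac{x_j}{1+x_ix_j}\in[1,1+C\delta^2].$$

By Brouwer's theorem, $u\mapsto u'$ has a fixed point. It gives a solution of (4.1) with the stated bounds. Any solution is a critical point of $\log\Phi(x)-\sum d_i\log x_i$, which is strictly convex in $\log x$ when $n\ge3$. □

We treat the two diagrams together.

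* **Case I.** $\lambda$ is the Burge shape, and $A=B=[n]$.
* **Case II.** $A$ and $B$ are disjoint, each has degree sum at least $m/4$, and $\lambda$ is the chain shape.

In either case let

$$\gamma(z)=\sum_{i\in A}\frac{\hat x_iz}{1+\hat x_iz}+\sum_{j\in B}\frac{\hat x_j}{z-\hat x_j}.$$

We shall see that $\gamma$ is strictly convex on $[1/4,4]$, with an interior minimum at a point $z_c$. Define

$$\mu=\gamma(z_c),\qquad\sigma=\left(\tfrac12z_c^2\gamma''(z_c)\right)^{1/3}.$$

These have orders $m^{1/2}$ and $m^{1/6}$. The Airy point process $\chi_1>\chi_2>\cdots$ is the determinantal process with kernel

$$K_{\rm Ai}(s,t)=\int_0^\infty\mathrm{Ai}(s+r)\,\mathrm{Ai}(t+r)\,dr,$$

and $F_2$ is the distribution function of $\chi_1$.

**Theorem 4.2.** *Let $d$ run through admissible sequences with $m\to\infty$, and let $G$ be uniform among the graphs with degree sequence $d$. In Cases I and II, for each fixed $k$,*

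$$\left(\frac{\lambda_1-\mu}{\sigma},\dots,\frac{\lambda_k-\mu}{\sigma}\right)\Longrightarrow(\chi_1,\dots,\chi_k).$$

*Moreover, $P(\lambda_1\ge\mu+s\sigma)\le Ce^{-2s}$ for every admissible $d$ and every $s\ge0$.*

**Theorem 4.3.** *In Case I, suppose further that $\Delta=o(\sqrt m)$. Let $a_0$ be integers with $a_0/\sqrt m\to2\cos\theta_0$, where $0<\theta_0<\pi/2$. For fixed distinct integers $j_1,\dots,j_k$,*

$$P\big(a_0+j_1,\dots,a_0+j_k\in X(\lambda)\big)\to\det\left[\frac{\sin\theta_0(j_l-j_{l'})}{\pi(j_l-j_{l'})}\right]_{l,l'=1}^k,$$

*where the diagonal entries are $\theta_0/\pi$.*

The constants simplify in two instances of Case I.

1. For $r$-regular graphs, every $\hat x_i$ equals $x=\sqrt{p/(1-p)}$, where $p=r/(n-1)$. Then $z_c=(1+x)/(1-x)$, and
$$\mu=2n\sqrt{p(1-p)},\qquad\sigma^3=n\sqrt{p(1-p)}\,(1-2p)^2 .$$

2. Write $p_k(x)=\sum_ix_i^k$. On $[1/4,4]$,
$$\gamma(z)=p_1(\hat x)(z+z^{-1})+p_2(\hat x)(z^{-2}-z^2)+O(\delta^2\sqrt m).$$
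Here $p_2(\hat x)=O(\delta\sqrt m)$ and $z_c=1+O(\delta)$, so $\mu=2\sqrt m+O(\Delta^2/\sqrt m)$. If $\Delta=o(m^{1/3})$, we may therefore replace $\mu$ by $2\sqrt m$ and $\sigma$ by $m^{1/6}$, whatever the individual degrees are.

## 5. The Schur Expansion as a Point Process

Put

$$\phi_x(z)=\prod_{i\in A}(1+x_iz)\prod_{j\in B}(1-x_j/z),$$

$$J(z,w)=\frac{z(1+w^2)}{(z-w)(1+zw)}\quad\text{in Case I},\qquad J(z,w)=\frac z{z-w}\quad\text{in Case II}.$$

For positive integers $a,b$ and $\max|x_i|<1/8$, define

$$K_x(a,b)=\frac1{(2\pi \mathrm i)^2}\oint_{|z|=1}\oint_{|w|=1/4}\frac{\phi_x(z)}{\phi_x(w)}\,\frac{w^b}{z^a}\,J(z,w)\,\frac{dw}w\,\frac{dz}z .\tag{5.1}$$

**Proposition 5.1.** *For distinct positive integers $a_1,\dots,a_k$ and $\max|x_i|<1/8$,*

$$\sum_{G:\ a_1,\dots,a_k\in X(\lambda)}x^{d(G)}=\Phi(x)\det\big[K_x(a_l,a_{l'})\big]_{l,l'=1}^k.\tag{5.2}$$

*In particular, the determinant is unchanged under $x\mapsto-x$.*

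*Proof.* Both sides are holomorphic, so we may take the $x_i$ positive and distinct. The claim is then that $X(\lambda)$ is determinantal with kernel $K_x$ under the $\beta$-model.

In Case II, Theorem 2.4 shows that $\lambda$ has law proportional to $s_{\lambda'}(x_A)s_\lambda(x_B)$. This is a Schur measure. By [Okounkov 01], the set $\{\lambda_j-j+1\}$ is determinantal with kernel (5.1).

In Case I, let $\lambda$ be threshold with at most $n$ rows. The numbers $\lambda_j-j+1$ for $j\le n$ consist of $0$ and one of $\pm a$ for each $a\in[n-1]$. The sign is positive exactly when $a\in X(\lambda)$. Listed by absolute value, these numbers have $\sum_{a\in X(\lambda)}a$ inversions relative to decreasing order. The bialternant formula for $s_\lambda$ therefore gives

$$\sum_\lambda s_\lambda(x)\prod_{a\in X(\lambda)}t_a=\frac{\prod_ix_i^{n-1}}{\prod_{i<j}(x_i-x_j)}\det\Big[\,1\ \Big|\ x_i^{-a}+t_a(-x_i)^a\,\Big]_{i\in[n],\,a\in[n-1]}.\tag{5.3}$$

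Let $y(z)=1/z-z$. Since $1/z$ and $-z$ have sum $y(z)$ and product $-1$, there is a monic polynomial $T_a$ of degree $a\ge1$ with $T_a(y(z))=z^{-a}+(-z)^a$. Set $T_0=1$. Interpolation at the distinct points $y(x_i)$ gives a unique function

$$L_b(z)=\sum_{a=0}^{n-1}\tilde K(a,b)\,T_a(y(z))\qquad\text{with }L_b(x_i)=(-x_i)^b\text{ for all }i.$$

Divide (5.3) by its value at $t=(1,\dots,1)$. By Theorem 2.2,

$$E\prod_{a\in X(\lambda)}t_a=\det\big[\mathbf 1_{a=b}+\tilde K(a,b)(t_b-1)\big]_{a,b\in[n-1]}.$$

Expanding in the variables $t_b-1$ shows that $X(\lambda)$ is determinantal with kernel $\tilde K$. We take $\tilde K(a,b)=0$ for $a\ge n$.

Direct calculation gives

$$\phi_x(z)=\prod_ix_i\big(y(x_i)-y(z)\big),\qquad\frac{J(z,w)}w=\frac{y'(w)}{y(z)-y(w)}.$$

So for $|z|=1$,

$$L_b(z)=\frac1{2\pi \mathrm i}\oint_{|w|=1/4}(-w)^b\,\frac{\phi_x(z)}{\phi_x(w)}\,J(z,w)\,\frac{dw}w.$$

Indeed, the only enclosed poles are the $x_i$, and their residues are the terms of Lagrange's formula. Finally, $\tilde K(a,b)=(-1)^a[z^a]L_b=(-1)^{a+b}K_x(a,b)$, and these signs cancel in principal minors.

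The last assertion holds because every graph has even degree sum. □

## 6. Conditioning on the Degrees

Probabilities for the uniform graph are obtained by extracting the coefficient of $x^d$ in (5.2). The integrand in (5.1) is a product of functions of the separate $x_i$, so we study such products.

Let $\xi=(\xi_1,\dots,\xi_n)$ be holomorphic functions on $\{|s|<1/8\}$ that vanish at $0$. Write

$$\Xi(x)=\sum_i\xi_i(x_i),\qquad\|\xi\|=\max_i\sup_{|s|<1/8}|\xi_i'(s)|.$$

**Theorem 6.1.** *For every admissible $d$ there is a linear functional $\mathcal L$ on power series in $x$, depending on finitely many coefficients, with the following properties.*

*(a) If $R(-x)=R(x)$, then $\mathcal L(R)=[x^d](\Phi R)/N(d)$.*

*(b) If $\|\xi\|\le\sqrt m/40$, then*

$$\Big|\mathcal L\big(e^{\Xi-\Xi(\hat x)}\big)-1\Big|\le C\|\xi\|\,e^{C\|\xi\|^2}.$$

For example, let $t\in\mathbb C^n$ with $\|t\|_\infty\le1$. Applying the theorem to the even part of $\prod(1+t_ix_i)$ gives

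$$\sum_{|S|\text{ even}}\frac{N(d-\mathbf 1_S)}{N(d)}\prod_{i\in S}t_i=\frac12\sum_\pm\big(1+O(\|t\|_\infty)\big)\prod_i(1\pm t_i\hat x_i).$$

The ratios on the left are the weights that an exactly uniform sequential sampler would use in choosing a neighborhood $S$.

To prove the theorem, put $H=\Phi\,e^{-p_1^2/2}$. Then

$$\Phi(x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty e^{gp_1(x)}H(x)\,e^{-g^2/2}\,dg.\tag{6.1}$$

We first work with $g$ fixed and then integrate.

### 6.1. An Averaging Lemma

Write $d!=\prod d_i!$. For $g\ne0$ and any power series $F$,

$$[x^d]\big(e^{gp_1}F\big)=\frac{g^m}{d!}\Big(\prod_i(1+g^{-1}\partial_i)^{d_i}F\Big)(0),\tag{6.2}$$

as one checks on monomials. Holomorphy on a closed set will mean holomorphy on a neighborhood of it.

**Lemma 6.2.** *Let $g\in\mathbb C\setminus\{0\}$. Suppose that $F$ is holomorphic and nonvanishing on the polydisc $\{|x_i|\le4d_i/|g|\text{ for all }i\}$, and that $|\partial_iF/F|\le|g|/2$ there for every $i$. Then $[x^d](e^{gp_1}F)\ne0$. Moreover, for every $h$ holomorphic on the polydisc,*

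$$\left|\frac{[x^d](e^{gp_1}hF)}{[x^d](e^{gp_1}F)}\right|\le\sup|h|.$$

*Proof.* Apply one of the factors in (6.2), and write $\ell_i=\partial_iF/F$. The function

$$F^+=(1+g^{-1}\partial_i)F=(1+\ell_i/g)F$$

does not vanish. Also $(1+g^{-1}\partial_i)(hF)=h^+F^+$, where

$$h^+=h+\tau\,\partial_ih,\qquad\tau=\frac1{g+\ell_i},\qquad|\tau|\le\frac2{|g|}.$$

With $e_i$ the $i$th unit vector, Taylor expansion gives

$$h^+(x)=\frac1{2\pi}\int_{-\pi}^{\pi}h\big(x+2\tau(x)e^{\mathrm i\theta}e_i\big)(1+\cos\theta)\,d\theta.$$

This is an average against a probability density. So $|h^+|\le\sup|h|$ on the polydisc whose $i$th radius is reduced by $4/|g|$.

Now take $h=\ell_j$. Since $\partial_j$ commutes with $1+g^{-1}\partial_i$, we have $\ell_j^+=\partial_jF^+/F^+$. Thus the bound $|g|/2$ on the logarithmic derivatives passes to $F^+$ with no loss, and the step can be repeated. After $d_i$ steps in each coordinate $i$, the polydisc has shrunk to the origin, and (6.2) completes the proof. □

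Put

$$g_0=\sqrt m/10,\qquad\Omega=\{x:|x_i|\le40d_i/\sqrt m\text{ for all }i\},\qquad\varepsilon=40\delta.$$

We may assume $\varepsilon\le1/16$. On $\Omega$ we have $\max|x_i|\le\varepsilon$ and $\sum|x_i|\le40\sqrt m$. Also

$$\frac{\partial_iH}H=-x_i-\sum_{j\ne i}\frac{x_ix_j^2}{1+x_ix_j},\tag{6.3}$$

so that

$$|\partial_iH/H|\le\varepsilon+80\varepsilon^2\sqrt m\le C\delta^2\sqrt m\le\sqrt m/40.$$

For $u$ holomorphic on $\Omega$, write $[u]=\max_i\sup_\Omega|\partial_iu|$. For real $g\ge g_0$, write

$$\langle h\rangle_g=\frac{[x^d](e^{gp_1}Hh)}{[x^d](e^{gp_1}H)}.$$

By Lemma 6.2 this is well defined, and $|\langle h\rangle_g|\le\sup_\Omega|h|$.

**Lemma 6.3.** *Let $u,v$ be holomorphic on $\Omega$ and vanish at $0$.*

*(a) If $[u]\le\sqrt m/40$, all zeros of the polynomial $g\mapsto[x^d](e^{gp_1}He^u)$ lie in $|g|<g_0$.*

*(b) For $g\ge g_0$, we have $|\langle uv\rangle_g-\langle u\rangle_g\langle v\rangle_g|\le C[u][v]$.*

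*(c) If $[u]\le\sqrt m/40$ and $g\ge g_0$, then $\langle e^u\rangle_g=\exp\big(\langle u\rangle_g+O([u]^2)\big)$.*

*Proof.* Part (a) is Lemma 6.2 with $F=He^u$. For the other parts we may assume $[v]>0$. Applying the same lemma to $He^{sv}$ shows that

$$M(s)=\langle ue^{sv}\rangle_g/\langle e^{sv}\rangle_g$$

is holomorphic for $|s|\le\sqrt m/(40[v])$. There it is bounded by $\sup_\Omega|u|\le40\sqrt m\,[u]$. The Schwarz lemma gives

$$|M(s)-M(0)|\le C|s|\,[u][v].$$

Part (b) is the resulting bound on $M'(0)$. For (c), take $v=u$ and use $\langle e^u\rangle_g=\exp\int_0^1M(s)\,ds$. □

### 6.2. Identifying the Mean

Put $\hat g=p_1(\hat x)$. The next lemma locates $\langle\Xi\rangle_g$ to within a bounded error when $g$ is near $\hat g$, although the quantity itself can have order $\sqrt m$.

**Lemma 6.4.** *For $g\ge g_0$,*

$$|\langle\Xi\rangle_g-\Xi(\hat x)|\le C\|\xi\|\,(1+|g-\hat g|).$$

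*Proof.* Let

$$\rho(s)=\sum_{j=1}^n\frac{s\hat x_j}{1+s\hat x_j}-\frac{s^2}{1+s^2}.$$

By (4.1), $\rho(\hat x_i)=d_i$. On $|s|<1/8$,

$$|\rho'(s)-\hat g|\le C(1+p_2(\hat x))\le C\delta\sqrt m\le\hat g/2.$$

Hence

$$h_i(s)=\frac{\xi_i(s)-\xi_i(\hat x_i)}{\rho(s)-d_i}$$

is holomorphic on that disc and bounded by $2\|\xi\|/\sqrt m$. By Cauchy's estimate, $|h_i'(s)|\le C\|\xi\|/\sqrt m$ for $|s|\le1/16$.

Write $F=e^{gp_1}H$ and $\hat p_k=p_k(\hat x)$. Expanding (6.3) gives

$$\frac{x_i\partial_iF}F=\rho(x_i)+(g-\hat g)x_i+\sum_{k\ge2}(-1)^{k-1}x_i^k\,(p_k-\hat p_k).$$

The operator $x_i\partial_i$ multiplies the coefficient of $x^d$ by $d_i$. Apply this fact to $h_i(x_i)F$ and sum over $i$. With $b_k(x)=\sum_ix_i^kh_i(x_i)$, the result is

$$\langle\Xi\rangle_g-\Xi(\hat x)=-\Big\langle\sum_ix_ih_i'(x_i)\Big\rangle_g-(g-\hat g)\langle b_1\rangle_g+\sum_{k\ge2}(-1)^k\big\langle b_k(p_k-\hat p_k)\big\rangle_g.\tag{6.4}$$

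Let $\Theta$ be the supremum of the modulus of the left side over $\|\xi\|\le1$. It is finite by Lemma 6.2. Since $s^k$ has derivative at most $1$ in modulus on $|s|<1/8$, we have $|\langle p_k\rangle_g-\hat p_k|\le\Theta$.

Suppose $\|\xi\|\le1$. On $\Omega$,

$$\Big|\sum_ix_ih_i'(x_i)\Big|\le C,\qquad|b_k|\le C\varepsilon^{k-1},\qquad[b_k]\le Ck\varepsilon^{k-1},\qquad[p_k]\le k\varepsilon^{k-1}.$$

By Lemma 6.3(b) and the inequality $k^2\varepsilon^{k-1}\le1$,

$$\big|\langle b_k(p_k-\hat p_k)\rangle_g\big|\le C\varepsilon^{k-1}(\Theta+1).$$

Thus (6.4) gives $\Theta\le C(1+|g-\hat g|)+C\varepsilon\Theta$. The last term can be absorbed when $\delta_0$ is small. □

### 6.3. Proof of Theorem 6.1

Put $f(g)=[x^d](e^{gp_1}H)\,e^{-g^2/2}$, and define

$$\mathcal L(R)=\int_0^\infty[x^d]\big(e^{gp_1}HR\big)\,e^{-g^2/2}\,dg\Big/\int_0^\infty f(g)\,dg.$$

We begin with the denominator. The polynomial $d!\,[x^d](e^{gp_1}H)$ is real and monic of degree $m$. By Lemma 6.3(a), its zeros $\zeta_1,\dots,\zeta_m$ have modulus less than $g_0$. For $g\ge2g_0$ we have $|g-\zeta_j|\ge g_0$ and $|\arg(g-\zeta_j)|\le\pi/6$. In that range $f>0$ and

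$$(\log f)''(g)=-1-\sum_j\operatorname{Re}\,(g-\zeta_j)^{-2}\in[-101,-1].$$

By Lemma 6.4, $(\log f)'(\hat g)=\langle p_1\rangle_{\hat g}-\hat g=O(1)$. Consequently,

$$f(g)\le f(\hat g)\,e^{C|g-\hat g|-(g-\hat g)^2/2}\quad(g\ge2g_0),\qquad\int_{2g_0}^\infty f\ge cf(\hat g).\tag{6.5}$$

Now let $0\le g\le2g_0$ and $\|\xi\|\le\sqrt m/40$. Lemma 6.3(a) gives

$$\big|[x^d](e^{gp_1}He^\Xi)\big|\le(0.3\sqrt m)^m/d!.$$

On the other hand, $\sqrt m\le\hat g\le1.1\sqrt m$ gives $f(\hat g)\ge(0.9\sqrt m)^me^{-0.605m}/d!$. Therefore

$$\big|[x^d](e^{gp_1}He^\Xi)\big|\le0.62^m f(\hat g)\qquad(0\le g\le2g_0).\tag{6.6}$$

Taking $\xi=0$ and using (6.5), we find $\int_0^\infty f\ge cf(\hat g)>0$.

If $R$ is even, so is $HR$. Since $m$ is even, $[x^d](e^{gp_1}HR)$ is then an even function of $g$. So (6.1) shows that $N(d)=\sqrt{2/\pi}\int_0^\infty f>0$, and proves (a).

For (b), we bound $\mathcal L(e^{\Xi-\Xi(\hat x)})$. Since $|\Xi(\hat x)|\le1.1m/40$, the range $g\le2g_0$ contributes at most $C$, by (6.6). For $g\ge2g_0$, Lemmas 6.3(c) and 6.4 give

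$$\big|\langle e^{\Xi-\Xi(\hat x)}\rangle_g\big|\le\exp\big(C\|\xi\|(1+|g-\hat g|)+C\|\xi\|^2\big).$$

Integrating with (6.5), we obtain

$$\big|\mathcal L(e^{\Xi-\Xi(\hat x)})\big|\le Ce^{C\|\xi\|^2}.$$

This proves (b) when $\|\xi\|\ge1$. When $0<\|\xi\|<1$, the function $s\mapsto\mathcal L(e^{s(\Xi-\Xi(\hat x))})-1$ vanishes at $0$ and is bounded by $C$ on $|s|\le1/\|\xi\|$. The Schwarz lemma at $s=1$ completes the proof. □

## 7. Proof of the Limit Theorems

For $z,w$ in the annulus $\mathcal A=\{1/4\le|z|\le4\}$, put

$$e_{z,w}(x)=\frac{\phi_x(z)}{\phi_x(w)}\cdot\frac{\phi_{\hat x}(w)}{\phi_{\hat x}(z)}.$$

This has the form $e^{\Xi-\Xi(\hat x)}$, with

$$\xi_i'(s)=(z-w)\left(\frac{\mathbf 1_{i\in A}}{(1+sz)(1+sw)}+\frac{\mathbf 1_{i\in B}}{(z-s)(w-s)}\right).$$

Thus $\|\xi\|\le68|z-w|\le544$. Whenever $544k\le\sqrt m/40$, Theorem 6.1(b) gives

$$\Big|\mathcal L\Big(\prod_{l=1}^ke_{z_l,w_l}\Big)-1\Big|\le C_k\sum_{l=1}^k|z_l-w_l|.\tag{7.1}$$

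By Proposition 5.1 and Theorem 6.1(a), the uniform graph satisfies

$$P\big(a_1,\dots,a_k\in X(\lambda)\big)=\mathcal L\big(\det[K_x(a_l,a_{l'})]\big)\tag{7.2}$$

for distinct positive $a_l$. It remains to move the contours in (5.1) so that the integral concentrates near $z=w$.

### 7.1. The Kernel at the Edge

Let $p_A=\sum_{i\in A}\hat x_i$, $p_B=\sum_{j\in B}\hat x_j$, and $q=\sqrt{p_Ap_B}$. All three have order $\sqrt m$. On $1/8\le|z|\le8$,

$$\log\phi_{\hat x}(z)=p_Az-p_B/z+O(\delta q),$$

and this estimate may be differentiated on $\mathcal A$. Since $\gamma=z(\log\phi_{\hat x})'$, it follows that $\gamma''>0$ on $[1/4,4]$ and

$$z_c=(1+O(\delta))\sqrt{p_B/p_A},\qquad\mu=(2+O(\delta))q,\qquad\sigma^3=(1+O(\delta))q.$$

In particular $z_c\in[0.55,1.8]$, and $z_c=1+O(\delta)$ in Case I.

**Lemma 7.1.** *Fix $s_0\le0$. Let $a=\mu+s\sigma$ and $b=\mu+t\sigma$ be positive integers with $s,t\ge s_0$. There is a complex measure $\nu_{ab}$ on $\mathcal A^2$, independent of $x$, such that*

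$$z_c^{a-b}K_x(a,b)=\int e_{z,w}(x)\,d\nu_{ab}\qquad(\max|x_i|<1/8).$$

*With $C$ depending only on $s_0$, it satisfies*

$$\int d|\nu_{ab}|\le\frac{Ce^{-s-t}}\sigma,\qquad\int|z-w|\,d|\nu_{ab}|\le\frac{Ce^{-s-t}}{\sigma^2}.\tag{7.3}$$

*As $m\to\infty$, we have $\sigma\nu_{ab}(\mathcal A^2)-K_{\rm Ai}(s,t)\to0$, uniformly for bounded $s,t$.*

*Proof.* Define

$$S(\zeta)=\log\phi_{\hat x}(z_ce^\zeta)-\log\phi_{\hat x}(z_c)-\mu\zeta.$$

Then $S(0)=S'(0)=S''(0)=0$ and $S'''(0)=2\sigma^3$. On $|\operatorname{Re}\zeta|\le1/2$ we have $S'''=2q\cosh\zeta+O(\delta q)$ and $S''''=O(q)$. In this strip, therefore,

$$S(\zeta)=2q(\sinh\zeta-\zeta)+O(\delta q|\zeta|^3),\qquad S(u/\sigma)=u^3/3+O(|u|^4/\sigma).\tag{7.4}$$

Let $\kappa\in\{1/10,1/20\}$, $|\theta|\le\pi$, and $r=\kappa|\theta|$. At $\zeta=r+\mathrm i\theta$,

$$\operatorname{Re}(\sinh\zeta-\zeta)=\sinh r\cos\theta-r\le-|\theta|^3/200.$$

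For $|\theta|\ge\pi/2$, this holds because the middle expression is at most $-r$. For $|\theta|\le\pi/2$, use $\cos\theta\le1-0.4\theta^2$ and $\sinh r\le r(1+r^2)$.

Shifting $\zeta$ by $1/\sigma$ changes $S$ by $O(1+\sigma^2\theta^2)$, since $S'(\zeta)=O(q|\zeta|^2)$. As $\sinh\zeta-\zeta$ is odd, the points

$$\zeta=\sigma^{-1}+|\theta|/10+\mathrm i\theta,\qquad\omega=-\sigma^{-1}-\kappa|\theta'|+\mathrm i\theta'\qquad(|\theta|,|\theta'|\le\pi)$$

satisfy

$$\operatorname{Re}\big(S(\zeta)-S(\omega)\big)\le C-c|\sigma\theta|^3-c|\sigma\theta'|^3.\tag{7.5}$$

Let $\Gamma$ and $\Gamma'_\kappa$ be the closed curves traced by $z=z_ce^\zeta$ and $w=z_ce^\omega$. They lie in $\mathcal A$, with $|z|-|w|\ge c/\sigma$. In Case II we can move the contours of (5.1) to $\Gamma$ and $\Gamma'_{1/10}$ without crossing a pole.

In Case I there is also the pole $w=-1/z$. First move the $z$ contour to $\Gamma$, keeping $|w|=1/4$. Then, for each $z\in\Gamma$, move the $w$ contour to $\Gamma'_\kappa$, choosing $\kappa=1/10$ if $|\theta|\le5\pi/12$ and $\kappa=1/20$ otherwise. Along the ray through $-1/z$, the logarithmic modulus of the pole exceeds that of $\Gamma'_\kappa$ by

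$$\kappa(\pi-|\theta|)-|\theta|/10+O(\delta+\sigma^{-1}).$$

Apart from the error term, this is at least $\pi/60$ for the first choice and at most $-\pi/80$ for the second. So $|1+zw|\ge c$ on the final contours, and the pole is crossed only when $|\theta|>5\pi/12$. There $|z|\ge1.13$.

Since $\phi_x(-1/z)=\phi_x(z)$, the residue is $\pm z^{-a-b}$, which does not depend on $x$. Its total contribution to $z_c^{a-b}K_x(a,b)$ is $O(1.1^{-a-b})$. We record it as an atom of $\nu_{ab}$ at $(1,1)$, where $e_{1,1}=1$. Because $\mu$ has order $\sigma^3$, the atom is $O(\sigma^{-2}e^{-s-t})$.

In both cases, the rest of $\nu_{ab}$ is

$$\frac1{(2\pi \mathrm i)^2}\exp\big(S(\zeta)-S(\omega)-s\sigma\zeta+t\sigma\omega\big)\,J(z,w)\,d\omega\,d\zeta.$$

On the contours, $|J|\le C/|z-w|\le C\sigma$ and

$$|e^{-s\sigma\zeta+t\sigma\omega}|\le e^{-s-t}\,e^{|s_0|\sigma(|\theta|+|\theta'|)}.$$

Together with (7.5), these bounds give (7.3).

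Finally, substitute $\zeta=u/\sigma$ and $\omega=v/\sigma$. In both cases $J/\sigma\to1/(u-v)$. By (7.4), (7.5), and dominated convergence, $\sigma\nu_{ab}(\mathcal A^2)$ differs by $o(1)$ from

$$\frac1{(2\pi \mathrm i)^2}\iint\frac{e^{u^3/3-su}}{e^{v^3/3-tv}}\,\frac{dv\,du}{u-v}.$$

Here $u$ runs upward along $\operatorname{Re}u=1+|\operatorname{Im}u|/10$, and $v$ runs upward along the mirror image of this contour. Writing $1/(u-v)=\int_0^\infty e^{-r(u-v)}dr$ identifies the integral as $K_{\rm Ai}(s,t)$. □

### 7.2. Proof of Theorem 4.2

Let $a_l=\mu+s_l\sigma$ be distinct positive integers with $s_l\ge s_0$. The factors $z_c^{a-b}$ do not change the determinant in (7.2). Expand it over permutations and insert Lemma 7.1. Since $\mathcal L$ is a finite combination of Taylor coefficients, it passes under the integrals. By (7.1) and (7.3),

$$\sigma^kP\big(a_1,\dots,a_k\in X(\lambda)\big)=\det\big[\sigma\nu_{a_la_{l'}}(\mathcal A^2)\big]+O\big(\sigma^{-1}e^{-2\sum s_l}\big),\tag{7.6}$$

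with a constant depending only on $k$ and $s_0$. The right side is $O(e^{-2\sum s_l})$, and it converges locally uniformly to $\det[K_{\rm Ai}(s_l,s_{l'})]$.

Consider the numbers of points of $(X(\lambda)-\mu)/\sigma$ in finitely many disjoint intervals of $[s_0,\infty)$, one of which may be unbounded. Their joint factorial moments are Riemann sums of (7.6). By dominated convergence, these tend to the corresponding moments for the Airy process. The limiting counts have finite exponential moments, since the Airy kernel is trace class on $[s_0,\infty)$. Hence the counts converge jointly in distribution.

The $j$th largest point exceeds $s$ exactly when $(s,\infty)$ contains at least $j$ points. So the $k$ largest points converge jointly to $\chi_1,\dots,\chi_k$. These points are $(\lambda_j-j+1-\mu)/\sigma$, and $\sigma\to\infty$, which proves the first assertion.

For the tail bound, take $k=1$ and $s_0=0$. Then (7.1) applies to every admissible $d$. Sum the resulting estimate $P(a\in X(\lambda))\le C\sigma^{-1}e^{-2(a-\mu)/\sigma}$ over $a\ge\mu+s\sigma$. □

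### 7.3. Proof of Theorem 4.3

Now put $S(\zeta)=\log\phi_{\hat x}(e^\zeta)-a_0\zeta$. Since $\delta\to0$,

$$S(\zeta)/\sqrt m\to2\sinh\zeta-2\zeta\cos\theta_0$$

locally uniformly, together with all derivatives. Thus $S$ has critical points $\tau\pm\mathrm i\theta_1$, with $\tau\to0$ and $\theta_1\to\theta_0$. Let $\Gamma_\pm$ be the curves $e^{\zeta_\pm(\theta)}$, where

$$\zeta_\pm(\theta)=\tau\pm\tfrac1{10}(\cos\theta_1-\cos\theta)+\mathrm i\theta.$$

With $r=(\cos\theta_0-\cos\theta)/10$, the functions $\operatorname{Re}S(\zeta_\pm(\theta))/\sqrt m$ converge in $C^2$ to

$$\mp\big(20r^2-2(\sinh r-r)\cos\theta\big).$$

The expression in parentheses lies between $19r^2$ and $21r^2$. So for large $m$, $\operatorname{Re}S$ attains its maximum on $\Gamma_+$ and its minimum on $\Gamma_-$ at the two critical points, where its values agree. For fixed $\theta,\theta'\ne\pm\theta_0$, the difference $\operatorname{Re}\big(S(\zeta_+(\theta))-S(\zeta_-(\theta'))\big)$ tends to $-\infty$.

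Let $a-a_0$ and $b-a_0$ be bounded. In (5.1), move $z$ to $\Gamma_+$ and then $w$ to $\Gamma_-$. The pole $w=z$ is crossed when $|\theta|<\theta_1$. It contributes

$$\frac1{2\pi \mathrm i}\int_{\tau-\mathrm i\theta_1}^{\tau+\mathrm i\theta_1}e^{(b-a)\zeta}\,d\zeta=\frac{\sin\theta_0(a-b)}{\pi(a-b)}+o(1).$$

The pole $w=-1/z$ is crossed only when $\cos\theta\le o(1)$. There $|z|$ exceeds a constant greater than $1$, depending on $\theta_0$, so this pole contributes $o(1)$. Neither contribution depends on $x$.

The remaining double integral has the form $\int e_{z,w}(x)\,d\nu$. The density of $\nu$ is bounded by a constant times $|J(z,w)|$ and tends to zero almost everywhere. The curve $\Gamma_-$ crosses each of $\Gamma_+$ and $-1/\Gamma_+$ at two points. These four crossings remain distinct and transversal in the limit, so $|J|$ is uniformly integrable. Thus $\nu$ has total variation $o(1)$.

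Expand the determinant in (7.2). By (7.1), every term containing a double integral is $o(1)$. The remaining terms give the determinant of the sine kernel. □

## 8. A Conditional Test

Under any $\beta$-model, the graph is uniform given its degrees. Theorem 4.2 therefore provides a null distribution that is free of all $n$ parameters.

**Corollary 8.1.** *In Cases I and II,*

$$\sup\ \big|P\big(\lambda_1\le\mu+s\sigma\mid d(G)=d\big)-F_2(s)\big|\to0\qquad(m\to\infty),$$

*where the supremum is over all $\beta$-models, all admissible $d$ with sum $m$, all permitted $A,B$, and all real $s$.*

*Proof.* Theorem 4.2 holds along every sequence of such choices. Since $F_2$ is continuous, the convergence along each sequence is uniform in $s$. □

To carry out the test, solve (4.1), minimize $\gamma$, and compare $(\lambda_1-\mu)/\sigma$ with a quantile of $F_2$. The order of the vertices and the sets $A,B$ may be chosen from the degrees or from fixed covariates, such as body size in a food web. The exact null law does not depend on the order, because Kostka numbers are symmetric in the content.

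In Case II, the test asymptotically rejects every graph with admissible degrees that contains a chain of length $(1+\eta)\mu$, for any fixed $\eta>0$. Such a chain uses a fraction of order $m^{-1/2}$ of the edges.

These guarantees are asymptotic. The Chesapeake food web studied by Blitzstein and Diaconis has $\Delta=10$ and $m=142$, so it lies outside our range and still calls for simulation. For regular graphs, the formula for $\sigma$ first vanishes at density $1/2$. This suggests that the edge theorem for the Burge shape extends to every fixed density below $1/2$, but we have proved it only for degrees up to $\delta_0^2n$.
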